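\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\DEO}{\ensuremath{\textsl{Datalog}^{\exists,\vee}}}
\newcommand{\DOR}{\ensuremath{\textsl{Datalog}^{\vee}}}
\newcommand{\QA}{\mathrm{QA}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\HOM}{\mathrm{HOM}}
\newcommand{\Sol}{\mathsf{sol}}
\newcommand{\Unf}{\mathsf{unf}}
\newcommand{\Bal}{\mathsf{bal}}
\newcommand{\db}{\mathsf{db}}
\newcommand{\cmpitem}{\smallskip\noindent$\blacktriangleright$\ }

\title{Guarded Disjunctive Datalog with Existential Quantifiers:\\
Logspace Equivalence with Finite Constraint Satisfaction\\ over Unrestricted Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

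\begin{document}
\maketitle

\begin{abstract}
\DEO\ allows disjunction and existential quantification in rule heads. Alviano, Faber, Leone and Manna proved that query answering over its guarded fragment is coNP-complete in data complexity, and that atomic queries over multi-linear programs without existential quantifiers already attain this bound. Their result concerns the hardest programs only. We prove a version that applies to each program and query separately, in the same setting, where the database may use every predicate. For every finite guarded program and Boolean conjunctive query, query answering is equivalent under logspace many-one reductions to answering an atomic query over a multi-linear program without existential quantifiers. It is also equivalent, under logspace Turing reductions, to a constraint satisfaction problem over a finite domain, and every such problem arises in this way. The two families therefore have the same complexity classification, including inside polynomial time. The main tool is a logspace construction of locally acyclic covers that preserves unsolvability over templates with a Taylor polymorphism.

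\medskip
\noindent\textsc{Keywords}: Datalog, Guarded Rules, Constraint Satisfaction, Data Complexity
\end{abstract}

\section{Introduction}

In ontology-based query answering, a query is evaluated over all models of a database and a set of rules. The language \DEO\ of Alviano et al.\ (2012) lets such rules express both alternatives and unnamed individuals. Its authors determined the data complexity of several decidable fragments. For guarded programs the problem is coNP-complete, and hardness holds already for an atomic query over a multi-linear program without existential quantifiers.

In an application, the program $P$ and the query $q$ are given, and what matters is the complexity of the single problem $\QA(P,q)$ of deciding whether a database entails $q$ under $P$. This problem may be complete for logarithmic space, for NL, for a modular counting class, for P or for coNP. Constraint satisfaction problems (CSPs) over finite domains show a similar variety, and a large algebraic theory is available for them. It is natural to ask whether guarded rules add anything to that picture.

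Reducing $\QA(P,q)$ to a finite CSP is not difficult. The obstacle lies in the opposite direction. Consider the linear rule and the query
\[
\begin{array}{l}
\mathtt{col(X,Y,red)\ \vee\ col(X,Y,blue)\ \leftarrow\ edge(X,Y)}\\
\exists\,\mathtt{X,Y,Z,C}\ \ \mathtt{col(X,Y,C),\ col(Y,Z,C),\ col(X,Z,C)}.
\end{array}
\]
The associated CSP has edges as variables and triangles as constraints. To turn an arbitrary instance of it back into a database, one has to glue triangles along edges. This merges vertices and creates unwanted matches of the query. In this paper we overcome the obstacle for all finite guarded programs and Boolean conjunctive queries. As in Alviano et al.\ (2012), the database may use every predicate. Our contributions are as follows.

\cmpitem We prove that $\QA(P,q)$ is logspace many-one equivalent to $\QA(P',q')$ for some multi-linear \DOR\ program $P'$ and atomic query $q'$ (Theorem~\ref{thm:main}). Thus the coincidence of the two fragments in the worst case holds problem by problem.

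\cmpitem We prove that the problems $\QA(P,q)$ and the finite-domain CSPs have the same logspace Turing degrees (also Theorem~\ref{thm:main}). In particular, the tractable problems of the two families have the same fine structure.

\cmpitem We prove a sparse incomparability theorem for constraints whose variables are overlapping tuples (Theorem~\ref{thm:sparse}). It holds for templates with a Taylor polymorphism, and its construction runs in logarithmic space. For the remaining templates of guarded programs we prove hardness directly (Theorem~\ref{thm:hard}).

\smallskip
The worst-case analysis of Alviano et al.\ was continued by Gottlob et al.\ (2012), who placed atomic queries over linear programs in AC$^0$, and by Bourhis et al.\ (2016). Bienvenu et al.\ (2014) studied individual queries. They related description logics to the logic MMSNP, whose problems are polynomial-time equivalent to finite CSPs by sparse incomparability (Feder and Vardi 1998; Kun 2013). They related guarded ontologies to the larger logic GMSNP, and asked whether it has a P/NP-complete dichotomy. Barsukov, Pinsker and Rydval (2025) decide first-order rewritability for GMSNP. Barsukov, Mottet and Perinti (2025) and Barsukov, Feller, Hadek and Perinti (2026) obtain polynomial-time equivalence with finite CSPs for some edge-colouring problems, the latter for all families of forbidden coloured cliques. The former paper records as open whether the sparse incomparability method can work for edge colourings.

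A polynomial-time equivalence, like a dichotomy, does not distinguish between tractable problems. The reductions in this paper do, and most of our work goes into the tractable case.

\section{Programs, Queries and Templates}

This section fixes the two kinds of problems to be compared and collects the algebraic results we use. We write $[d]$ for $\{1,\dots,d\}$.

\subsection{The Query Answering Problem}

A \DEO\ rule has the form $\forall\mathbf X\exists\mathbf Y\ \mathbf{disj}\leftarrow\mathbf{conj}$, where the head is a nonempty disjunction of atoms and the body is a conjunction of atoms with variables $\mathbf X$. It is a \DOR\ rule if $\mathbf Y$ is empty. A program is a finite set of rules, which may contain constants. It is \emph{guarded} if each nonempty body has an atom containing all of $\mathbf X$, and \emph{multi-linear} if every body atom contains all of $\mathbf X$. Models are sets of atoms over constants and nulls, under the usual first-order semantics.

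Let $q$ be a Boolean conjunctive query (BCQ). A \emph{countermodel} is a model of $P$ in which $q$ is false. A countermodel \emph{of} a database $D$ is one that contains $D$. The problem $\QA(P,q)$ takes a finite set $D$ of atoms over constants and asks whether $D$ has no countermodel. Atoms whose predicate occurs neither in $P$ nor in $q$ are irrelevant and will be ignored.

\subsection{Templates}

For a finite relational structure $\mathbb A$, the problem $\CSP(\mathbb A)$ asks whether a given finite structure has a homomorphism to $\mathbb A$. We mostly use the following many-sorted form, for a fixed $m\ge1$.

\begin{definition}
A \emph{frame} $X$ consists of disjoint finite sets $X_0,\dots,X_m$ of \emph{simplices} of arity $0,\dots,m$. Each $\sigma\in X_d$ has a \emph{face} $\sigma|J\in X_{|J|}$ for every $J\subseteq[d]$. Faces behave like subtuples: $\sigma|[d]=\sigma$, and a face of a face is the corresponding face of $\sigma$.

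A \emph{template} is a frame $A$ with nonempty sets $A_d$ and a family of subsets $U\subseteq A_d$, called \emph{tests}, that includes all singletons. An \emph{instance} is a frame $X$ with $|X_0|=1$ in which each simplex carries a set of tests of its arity. A \emph{solution} is a map $X\to A$ that preserves arities and faces and sends each simplex into all its tests. The problem $\HOM(A)$ asks whether an instance has a solution.
\end{definition}

An $n$-ary \emph{polymorphism} of $A$ is a family of operations $A_d^n\to A_d$ that commutes with faces and preserves all tests. The polymorphisms make the sets $A_d$ idempotent algebras of a common signature.

\subsection{Algebraic Preliminaries}

All algebras are finite and idempotent. An algebra is \emph{Taylor} if it satisfies the equivalent conditions in (A1) below. A template is Taylor if $A_0\times\dots\times A_m$ is.

Throughout, \emph{absorbing} means ternary absorbing. That is, a nonempty subalgebra $C$ of $B$ is absorbing if some ternary term takes its value in $C$ whenever two of its arguments are in $C$. An algebra is \emph{absorption-free} if it has no proper absorbing subalgebra. A subalgebra of a product is \emph{subdirect} if it projects onto each factor. An algebra is \emph{abelian} if $t(u,\bar x)=t(u,\bar y)$ implies $t(v,\bar x)=t(v,\bar y)$ for all terms $t$ and all arguments.

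\begin{itemize}
\item[(A1)] The following are equivalent: there is a \emph{Siggers} term, satisfying $s(x,y,z,x)=s(y,x,y,z)$; for every sufficiently large prime $p$ there is a \emph{cyclic} term, satisfying $g(x_1,\dots,x_p)=g(x_2,\dots,x_p,x_1)$; no subalgebra maps onto a two-element algebra whose operations are projections. The property is preserved by finite products, subalgebras and quotients (Barto and Kozik 2012; Kearnes et al.\ 2014; see Barto et al.\ 2017).
\item[(A2)] Every Taylor algebra has a \emph{minimal Taylor} reduct. In each finite algebra of the variety generated by this reduct, one ternary term witnesses all absorbing subalgebras, and an absorbing subalgebra of an absorbing subalgebra is absorbing (Barto et al.\ 2024).
\item[(A3)] If $B,B'$ are absorption-free Taylor algebras and a subdirect $R\le B\times B'$ is connected as a bipartite graph, then $R=B\times B'$. This is the Absorption Theorem of Barto and Kozik (2012), in its ternary form (Zhuk 2020; Barto et al.\ 2024).
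\item[(A4)] An abelian Taylor algebra has a term equal to $x-y+z$ for some abelian group on its universe (Hobby and McKenzie 1988).
\item[(A5)] If a finite relational structure has no Siggers polymorphism, its CSP is NP-hard under logspace many-one reductions. The CSP of a finite structure is logspace equivalent to that of its core expanded by all singletons (Bulatov et al.\ 2005; Larose and Tesson 2009; see Barto et al.\ 2017).
\end{itemize}

Images and preimages of absorbing subalgebras under surjective homomorphisms are absorbing. Under (A2), a pairwise intersecting family of absorbing subalgebras has a nonempty, absorbing intersection. Indeed, by induction pick $a_i$ in all members except possibly the $i$-th, for $i=1,2,3$, and apply the common term to $a_1,a_2,a_3$. We call this the \emph{Helly property}.

\section{Finite Templates for Guarded Programs}\label{sec:types}

In this section we associate a template with a guarded program $P$ and a BCQ $q$. The use of types follows Bienvenu et al.\ (2014) and Bodirsky and Mottet (2016). We assume that a countermodel exists. The constants of $P$ and $q$ are called \emph{reserved}, and $m\ge1$ bounds both the predicate arities and the number of variables of $q$.

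\begin{definition}
Let $\bar c$ be a tuple of $d$ distinct non-reserved constants. Its \emph{type} in a countermodel $M$ is the set of conjunctive queries true of $\bar c$ in $M$ that have their free variables among $x_1,\dots,x_d$, use at most $m$ variables in total, and use only predicates and constants of $P$ and $q$.

A \emph{typing} consists of a finite set of non-reserved constants, its \emph{vertices}, a nonempty family of sets of vertices closed under subsets, its \emph{cells}, and a type for each cell, compatible with restriction to subsets. It is \emph{realizable} if one countermodel gives every cell its type.
\end{definition}

There are finitely many types for each length $d$. Guardedness allows countermodels to be assembled from parts.

\begin{lemma}\label{lem:glue}
\begin{itemize}
\item[(a)] A typing is realizable if it has a map into a realizable typing that sends every cell bijectively to a cell of the same type.
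\item[(b)] The union of two realizable typings is realizable if their common vertices form a cell of both, with the same type.
\item[(c)] Suppose that the restriction of a typing to every set of at most $m$ vertices is realizable. For each cell choose a finite nonempty set of countermodels realizing its type, renamed so that their non-reserved terms outside the cell are fresh. Then the union of the chosen models realizes the typing.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $M'$ realize the target, and assume that the source vertices do not occur in $M'$. Extend the map by the identity on the terms of $M'$, and let $M$ consist of all atoms whose image is in $M'$. A tuple satisfies the same conjunctive queries in $M$ as its image does in $M'$. Hence $M$ satisfies $P$, falsifies $q$ and has the required types.

For (b) and (c) we take a union of countermodels. Any two of them share, besides reserved constants, only a cell on which their types agree. Such a union satisfies $P$. Indeed, the guard of a matched body lies in one of the models. A side atom taken from another model has only shared terms, so it also belongs to the first model, which then satisfies the head. Rules with empty bodies hold in each of the models. It remains to consider a match in the union of a query $\varphi$ with at most $m$ variables.

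(b) Suppose that the free variables of $\varphi$ are sent to the first typing. The atoms matched in the second model form a query in the type of the common cell, so they can be matched in the first model instead. By symmetry, all types are preserved, and $q$ is false.

(c) Let $V$ be the set of vertices hit by the match, so $|V|\le m$. Assign each atom of $\varphi$ to a chosen model containing its image.The atoms assigned to a model of the cell $s$ form a query in the type of $s\cap V$. Different parts share only variables sent to $V$ or to reserved constants. Hence $\varphi$ holds in a realization of the restriction to $V$, with the variables sent to $V$ keeping their values. So $\varphi$ is not $q$, and no cell acquires a query outside its type.
\end{proof}

A type $a$ is \emph{definable} if there are a database $E_a$ and a tuple $\bar c$ such that $E_a$ has a countermodel and $\bar c$ has type $a$ in all its countermodels. Restrictions of definable types are definable.

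\begin{lemma}\label{lem:definable}
Let $D$ have a countermodel and let $V$ be a finite set of non-reserved constants. Then $D$ has a countermodel in which all tuples of distinct elements of $V$ have definable types.
\end{lemma}

\begin{proof}
Choose a countermodel that maximizes the total size of these types. Add to $D$ the atoms of one match for each query in each of them, turning nulls into fresh constants. In a countermodel of the enlarged database the types can only grow, so by maximality they are unchanged.
\end{proof}

\begin{definition}
The \emph{template $A$ of $(P,q)$} has as $A_d$ the set of definable types of length $d$, and its faces are given by restriction. Its tests are the singletons $\{a\}$ and, for each atom $\alpha$ over $x_1,\dots,x_d$ and reserved constants, the set of types containing $\alpha$. The \emph{database of a test} is $E_a$ in the first case and $\{\alpha\}$ in the second.
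\end{definition}

\begin{proposition}\label{prop:upper}
The complement of $\QA(P,q)$ has a logspace many-one reduction to $\HOM(A)$.
\end{proposition}

\begin{proof}
Order the non-reserved constants of $D$. Let $X$ consist of their increasing tuples of length at most $m$, and record each atom of $D$ as a test. By Lemma~\ref{lem:definable}, a countermodel gives a solution. Conversely, a solution is a typing in which every set of at most $m$ vertices is a cell, so it is realizable by Lemma~\ref{lem:glue}(c).
\end{proof}

\section{Weakly Acyclic Covers}

To reverse Proposition~\ref{prop:upper}, we replace an instance by a cover that the query cannot distinguish from a tree. We first define such covers and then give three constructions.

\begin{definition}
Let $X$ be an instance. An \emph{$X$-structure} is a finite nonempty set $Z$ of \emph{facts} $\sigma(\bar v)$, where the \emph{label} $\sigma$ is in $X_d$ and $\bar v$ is a $d$-tuple of \emph{vertices}. With each fact, $Z$ must contain its faces $(\sigma|J)(\bar v|J)$. Homomorphisms map vertices to vertices and preserve facts. A \emph{solution} of $Z$ maps facts to $A$, preserving arities and faces and respecting the tests of the labels.

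A \emph{tree} is built from the nullary fact by repeatedly adding, with its faces, a fact on distinct vertices whose face on the old vertices is already present. For $k\ge m$, we call $Z$ \emph{weakly $k$-acyclic} if every substructure induced by at most $k$ vertices has a homomorphism to a tree.
\end{definition}

A solution of $X$ gives a solution of every $X$-structure. The converse can fail, because facts with the same label may receive different values.

Trees are closed under induced substructures and under gluing along a common fact. Hence so are weakly $k$-acyclic structures. In such a structure every fact has distinct vertices, and a set of vertices carries at most one fact.

For the template of $(P,q)$, let $\db(Z)$ contain, for each fact $\sigma(\bar v)$ and each test of $\sigma$, a copy of the database of that test placed at $\bar v$. All other non-reserved constants of the copy are fresh.

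\begin{lemma}\label{lem:db}
Let $Z$ be weakly $m$-acyclic. If $g$ solves $X$, then the typing $\sigma(\bar v)\mapsto g(\sigma)$ is realized by a countermodel of $\db(Z)$. If $\db(Z)$ has a countermodel, then $Z$ has a solution.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:glue}(b), the typing that $g$ induces on a tree is realizable. By (a), so is the one it induces on any $m$ or fewer vertices of $Z$. Now apply (c), including among the chosen models a countermodel of each copy of a test database. The second statement follows from Lemma~\ref{lem:definable}.
\end{proof}

\subsection{Ramsey Covers}

The first construction is very large, and we apply it only to one fixed instance. It uses the cycle-unwinding argument of Hubi\v cka et al.\ (2022).

\begin{lemma}\label{lem:ramsey}
Every unsolvable instance $X$ has an unsolvable weakly $m$-acyclic $X$-structure.
\end{lemma}

\begin{proof}
Call two vertices adjacent if they occur in a common fact. Consider the $X$-structures in which facts have distinct vertices and every clique carries exactly one fact. This class is hereditary and has free amalgamation, so its linearly ordered members form a Ramsey class (Ne\v set\v ril and R\"odl 1977). Let $G$ be the disjoint union of one fact of each label, with its faces, ordered so that all facts are increasing. Apply the Ramsey property once for each label. We obtain a structure $Z_0$ such that, for any solution, there is a copy of $G$ on which the value of a fact depends only on its label. These values would solve $X$, so $Z_0$ is unsolvable.

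Given $Z_j$, we build $Z_{j+1}\to Z_j$ by treating in turn each chordless cycle $v_1,\dots,v_r$ of $Z_j$ with $4\le r\le m$. Replace each current vertex lying over the cycle by $n$ indexed copies. A fact has at most two such vertices, and these lie over consecutive $v_i$. If they lie over $v_r$ and $v_1$, lift the fact in all ways in which the first has the smaller index. Lift every other fact in all ways with equal indices. The result stays in the class.

It also stays unsolvable if $n$ is large. In a solution, two indices $i<i'$ would give the same values to all facts of the second kind. These values, together with those of the $(i,i')$-lifts of the first kind, would solve the previous structure. By construction, no chordless cycle of $Z_j$ of length between $4$ and $m$ has an isomorphic lift to $Z_{j+1}$.

Take at most $m$ vertices of $Z_{m^3}$ and follow their images downwards. The number of vertices cannot increase, and while it is constant the number of edges cannot decrease. So some step is an isomorphism of induced graphs. That graph is chordal, and a perfect elimination ordering shows that the induced structure is a tree.
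\end{proof}

\subsection{Unfolding}

The next construction is a variant of the Rosati cover (Rosati 2011; B\'ar\'any et al.\ 2014). We attach whole structures instead of single facts, and we also need closed walks to lift.

A \emph{step} in a weakly acyclic $Z$ is any pair $(s,s')$ of facts. It leads from the label of $s$ to the label of $s'$. A \emph{walk} is a sequence of steps, each starting at the label where the previous one ends. The \emph{trace} of a step is the partial map sending a position of $s$ to the position of $s'$ that holds the same vertex. It is injective and preserves order, because the common vertices carry a single fact. The trace of a walk is the composite of the traces of its steps. A closed walk $(s_1,s_1'),\dots,(s_r,s_r')$ \emph{lifts} to $Z'$ if there are homomorphisms $e_i\colon Z\to Z'$ with $e_i(s_i')=e_{i+1}(s_{i+1})$ for all $i$ modulo $r$.

\begin{lemma}\label{lem:unfold}
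Fix $k\ge m$. From a weakly $k$-acyclic $Z$ one can compute in logarithmic space an $X$-structure $\Unf(Z)$ with the following properties.
\begin{itemize}
\item[(a)] If $s\in Z$ and $t\in\Unf(Z)$ have the same label, some homomorphism $Z\to\Unf(Z)$ sends $s$ to $t$.
\item[(b)] $\Unf(Z)$ is weakly $k$-acyclic.
\item[(c)] Let $u,w$ be nonempty closed walks at the same label. Suppose that the trace of $u$ is the identity with domain $J$, and the trace of $w$ fixes $J$ pointwise. Then $u^nw$ lifts to $\Unf(Z)$ for all large $n$.
\end{itemize}
\end{lemma}

\begin{proof}
A \emph{sum} is a finite sequence of copies of $Z$, called \emph{bags}. Each bag $b$ is glued along a fact $s_b\in Z$, possibly nullary, to an equally labelled fact of the earlier bags. It \emph{owns} its vertices outside $s_b$. Thus each vertex $v$ has an owner $o(v)$ and a \emph{place}, the vertex of $Z$ that it copies in its owner. The \emph{parents} of $b$ are the owners of the vertices of $s_b$. A non-nullary fact belongs to the latest owner of its vertices, since the first bag containing it must own one of them.

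Let $\Delta=m+\dots+m^k$. We consider sums coloured with $2\Delta+2$ colours so that each bag differs in colour from its ancestors at distance $1,\dots,k$. The name $\nu_0(b)$ consists of the colour of $b$, the fact $s_b$, and the places of the vertices of $s_b$. Put
\[
\nu_{j+1}(b)=\bigl(\nu_0(b),(\nu_j(o(v)))_{v\in s_b}\bigr),
\qquad
\nu_j(v)=\bigl(\nu_j(o(v)),\text{place of }v\bigr).
\]
Names can be truncated to smaller depth, and $\nu_{j+1}(b)$ determines $\nu_j$ on all vertices of $b$. For $\ell=k(m+2)+1$, let $\Unf(Z)$ consist of the images under $\nu_\ell$ of all facts of all coloured sums.

Sums with boundedly many bags suffice. Given a fact, keep only the bags within $\ell+1$ parent steps of the owners of its vertices. Glue each kept bag $b$ along the face of $s_b$ formed by the vertices with kept owners. This is possible, since that face belongs to the latest of these owners. The fact and the depth-$\ell$ names of its vertices are unchanged. Such small sums can be enumerated in logarithmic space.

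(a) Add one bag to a sum in which $t$ occurs. A colour is available for it.

(b) Let $V$ be a nonempty set of at most $k$ vertices. Let $\mathcal N$ consist of the depth-$(\ell-1)$ names of their owners and of the parents of these owners. Since $|\mathcal N|\le k(m+1)$, there is $j$ with $k\le j\le\ell-2$ such that members of $\mathcal N$ that agree to depth $j$ also agree to depth $j+1$.

Call the depth-$j$ names of the owners of $V$ \emph{relevant}, and likewise the depth-$j$ vertex names having one of them as first component. A relevant bag name $\gamma$ has a unique depth-$(j+1)$ extension coming from $\mathcal N$. This extension determines a map $e_\gamma$ from the vertices of $Z$ to depth-$j$ names. Let $Z_\gamma$ be the substructure of $Z$ induced by the vertices with relevant images, and put $T=\bigcup_\gamma e_\gamma(Z_\gamma)$. Each fact belongs to the latest owner of its vertices, so truncation maps the structure induced by $V$ into $T$.

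The parent relation on relevant names is acyclic. A cycle would have length at most $k\le j$, and would give a bag the colour of one of its ancestors at distance at most $k$. So add the structures $e_\gamma(Z_\gamma)$ with parents first. The vertices owned by $\gamma$ are then new. The other vertices form a face of $s_b$, where $b$ is an owner, named $\gamma$, of a vertex of $V$. If this face is not nullary, it belongs to a parent $b'$ of $b$ with a relevant name $\gamma'$. Since $\nu_{\ell-1}(b')\in\mathcal N$, the map $e_{\gamma'}$ is $\nu_j$ on $b'$. Hence the image of the face is already present. Thus $T$ arises by gluing induced substructures of $Z$ along facts, and it is weakly $k$-acyclic.

(c) Start with a root bag $b_0$ and glue a chain $b_1,b_2,\dots$ that follows $u^nw$ repeatedly. Let $r$ be the length of this walk. The vertices at the positions $J$ of the initial fact persist forever. No other vertex survives a whole copy of $u$, so each other vertex lies in at most $\lambda$ consecutive bags, with $\lambda$ independent of $n$. A parent of $b_i$ is therefore $b_0$ or one of the preceding $\lambda$ bags, and the pattern of parents and places eventually has period $r$.

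Suppose $r>k\lambda$. The colouring constraints among non-root bags then give a loopless digraph of out-degree at most $\Delta$ on the residues modulo $r$. Colour it with $2\Delta+1$ colours and give $b_0$ the remaining colour. Now the depth-$\ell$ names eventually have period $r$, and one late period supplies the homomorphisms $e_i$.
\end{proof}

\subsection{Balancing}

The last construction lets us average over copies of $Z$, using negative as well as positive weights. For a formal integer combination $\mu=\sum_e\mu_e\,e$ of homomorphisms from $Z$, and a fact $s\in Z$, write $\mu(s)$ for the formal sum $\sum_e\mu_e\,e(s)$.

\begin{lemma}\label{lem:balance}
For every $k\ge m$ there is $k'$ with the following property. From a weakly $k'$-acyclic $Z$ one can compute in logarithmic space a weakly $k$-acyclic $\Bal(Z)$ that admits an integer combination $\mu$ of homomorphisms $Z\to\Bal(Z)$ such that $\sum_e\mu_e=1$ and $\mu(s)$ depends only on the label of $s$.
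\end{lemma}

\begin{proof}
During the construction some pairs of vertices are declared \emph{tied}. In the definition of weak acyclicity, the maps to trees must then identify tied vertices. The ties are discarded at the end.

A \emph{box} $F$ for a label $\sigma$ assigns tied pairs $(v_i,v_i')$ to some positions of $\sigma$. It is \emph{full} if it assigns all positions. A \emph{corner} picks one vertex from each pair, and $[F]=\bigotimes_i(v_i-v_i')$ is the signed sum of the corners. A \emph{completion} of $F$ is a tuple on the remaining positions that forms a $\sigma$-fact with every corner. We only consider boxes that have a completion. An integer combination of completions is a \emph{cycle} if it vanishes whenever one position is projected away.

We use two operations. With parameter $n$, each turns a weakly $2mn$-acyclic structure into a weakly $n$-acyclic extension of it.

\medskip\noindent\emph{Cylinders.} Do the following for every $\sigma$ and every box $F$ that is not full. For each remaining position $i$ and each vertex $v$ occurring there in a completion, add a path of ties $v=v^0,v^1,\dots,v^{n+2}$. The new vertices are private to $(\sigma,F,i)$, and for each $i$ all the end vertices $v^{n+2}$ are identified. For each corner, each completion and each $0\le j<n+2$, add all $\sigma$-facts, with their faces, obtained by raising every vertex of the completion to level $j$ or $j+1$.

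A set of at most $n$ vertices misses one of the levels $1,\dots,n+1$. Send its cylinder vertices below this gap to level $0$. Their images, the old vertices of the set, and the boxes of the cylinders involved comprise at most $2mn$ vertices. Map these to a tree. Each box collapses to a face of a $\sigma$-fact. Attach such a fact there, and send the vertices above the gap to it according to their positions. This is a homomorphism that identifies tied vertices, because no fact or tie crosses the gap.

\medskip\noindent\emph{Copies.} For each full box $F$ for $\sigma$ and each $\sigma$-fact $s$ of the original $Z$, take fresh copies of the vertices of $Z$ outside $s$. For each corner $c$, add the image of the map $e_c$ that sends $s$ to $c$ and the other vertices to these copies.

Given at most $n$ vertices, map the old ones and the boxes involved to a tree. Each box collapses to a $\sigma$-fact, along which we glue a copy of $Z$. The given vertices map into the resulting structure, which is weakly $n$-acyclic provided $Z$ is.

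\medskip\noindent\emph{Claim.} If $F$ has $j$ remaining positions and $z$ is a cycle of completions, then after $j$ cylinder operations $[F]\otimes z$ is an integer combination of the $[G]$ with $G$ full.

This is trivial for $j=0$. Otherwise push $z$ along the cylinder of $F$, level by level and one position at a time. This gives cycles $z=z_0,z_1,\dots$. The last one is $0$, since it is supported on one tuple and has total weight $0$. If step $t$ raises the vertices $v$ at position $i$ to $v^+$, then
\[
z_t-z_{t+1}=\sum_v\,(v-v^+)\otimes z_{t,v},
\]
where $z_{t,v}$ is the slice of $z_t$ with $v$ at position $i$. This slice is a cycle of completions of the box obtained from $F$ by adding $(v,v^+)$. The claim follows by induction.

\medskip
For $d=1,\dots,m$, apply $d$ cylinder operations and then the copy operation. The result is $\Bal(Z)$. We have used a constant number of logspace operations, and choosing their parameters backwards from $k$ determines $k'$.

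Initially $\mu$ is the inclusion of $Z$. Suppose that before stage $d$ it has the required property for facts of arity below $d$. For each label $\sigma$ of arity $d$ occurring in $Z$, fix a fact $s_\sigma$ with that label. For every other $\sigma$-fact $s$, the difference $\mu(s_\sigma)-\mu(s)$ is a cycle of completions of the empty box, because corresponding faces have equal labels. By the claim it is a combination of the $[G]$ with $G$ full.

The signed sum of the maps $e_c$ belonging to $G$ and $s$ has total weight $0$ and takes the value $[G]$ at $s$. It vanishes at every other fact of arity at most $d$, because such a fact misses a vertex of $s$ and the terms cancel in pairs. Adding suitable multiples of these sums to $\mu$ establishes the property for arity $d$.
\end{proof}

\section{Complexity Analysis}

We now reverse Proposition~\ref{prop:upper}, treating Taylor and non-Taylor templates separately.

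\subsection{Taylor Templates}

Let $A$ be any Taylor template. We replace its operations by those of a minimal Taylor reduct of $A_0\times\dots\times A_m$, so that (A2)--(A4) apply. A \emph{list system} $B$ for an instance $X$ assigns to each $\sigma\in X_d$ a subalgebra $B_\sigma\le A_d$ contained in all tests of $\sigma$. The solutions of $Z$ that give every $\sigma$-fact a value in $B_\sigma$ form an algebra $\Sol_B(Z)$. It is a subalgebra of a product with one factor $B_\sigma$ for each $\sigma$-fact. All structures in this subsection are weakly acyclic and contain every label.

We shrink the lists until they are singletons. Like Zhuk (2020), we alternate between absorbing subalgebras and simple quotients. The point here is that one round shrinks all lists at once, so a constant number of rounds suffices. The first step adapts a propagation argument of Barto and Kozik (2014).

\begin{lemma}\label{lem:absorb}
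If $\Sol_B(\Unf(\Unf(Z)))$ is nonempty, then there are absorption-free lists $B'_\sigma\le B_\sigma$ such that $\Sol_{B'}(Z)$ is subdirect.
\end{lemma}

\begin{proof}
Fix a solution, and replace $B_\sigma$ by the subalgebra generated by its values on $\sigma$-facts. By Lemma~\ref{lem:unfold}(a), $\Sol_B(\Unf(Z))$ is now subdirect, and hence so is $\Sol_B(Z)$.

A step $(s,s')$ in $Z$ defines a binary projection of $\Sol_B(Z)$, and a walk defines the composite of these relations. Write $C+w$ for the image of a set $C$ under the walk $w$, and $C-w$ for its image under the reversed walk. Images of absorbing subalgebras are absorbing. Moreover, $C+w$ meets $C'$ if and only if $C$ meets $C'-w$. Subdirectness of $\Sol_B(\Unf(Z))$ gives
\begin{equation}\label{eq:closed}
C\subseteq C+w\qquad\text{whenever the closed walk $w$ lifts to $\Unf(Z)$.}
\end{equation}

Consider pairs $(\sigma,C)$ with $C$ absorbing in $B_\sigma$. Let $\mathcal F$ be a maximal family of such pairs that is closed under walks and in which any two sets at the same label intersect. Call a pair \emph{compatible} if its set meets all members of $\mathcal F$ at its label. Walks preserve compatibility. We claim that $\mathcal F$ contains every compatible pair.

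Suppose not. Choose a compatible pair outside $\mathcal F$ for which the set $\mathcal G$ of reachable pairs outside $\mathcal F$ is minimal. Then the members of $\mathcal G$ all reach each other, and $\mathcal F\cup\mathcal G$ is closed under walks. By maximality of $\mathcal F$, there are disjoint sets $C,C'$ in $\mathcal G$ at the same label.

Choose walks with $C+w=C'$ and $C'+w'=C$ such that the set $J$ of positions fixed by the trace of $ww'$ is as small as possible. Let $J'$ be the corresponding set for $w'w$. The trace of $w$ maps $J$ bijectively onto $J'$. An order-preserving partial injection moves each non-fixed point monotonically. Hence the traces of $u=(ww')^m$ and $u'=(w'w)^m$ are the identities with domains $J$ and $J'$.

Since $C'+u'=C'$ misses $C$, the set $C-u'$ misses the compatible set $C'$. It is therefore not in $\mathcal F$, so it is in $\mathcal G$, and some walk leads from it to $C'$. Following $u$, the reverse of $u'$, and this walk leads from $C$ to $C'$ with a trace defined only within $J\cap J'$. By minimality, $J=J'$. The trace of $w$ preserves order, so it fixes $J$ pointwise. Lemma~\ref{lem:unfold}(c) and \eqref{eq:closed} now give $C\subseteq C+u^nw=C'$, a contradiction.

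By the Helly property, we can choose a minimal absorbing subalgebra $B'_\sigma$ of $B_\sigma$ inside all members of $\mathcal F$ at $\sigma$. By the claim it belongs to $\mathcal F$, and by (A2) it is absorption-free. For each fact of $Z$, with label $\sigma$, consider the members of $\Sol_B(Z)$ that give it a value in $B'_\sigma$. These absorbing subalgebras intersect pairwise, because $\mathcal F$ is closed under steps. Their intersection $\Sol_{B'}(Z)$ is thus nonempty and absorbing. Its projections are absorbing in the lists $B_\sigma$, so by minimality they equal the lists $B'_\sigma$.
\end{proof}

For the second step we need a known description of subdirect products (cf.\ Zhuk 2020). We include its proof.

\begin{lemma}\label{lem:simple}
Let $R\le Q_1\times\dots\times Q_n$ be subdirect, where the $Q_i$ are nontrivial, simple, absorption-free Taylor algebras. Then $R$ is defined by its projection to the abelian coordinates together with those of its projections to pairs of non-abelian coordinates that are bijections.
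\end{lemma}

\begin{proof}
A direct product of absorption-free algebras is absorption-free, as one sees by taking projections and then slices. Let $E$ be such a product and let $Q$ be one of the $Q_i$. For a subdirect relation in $E\times Q$, connectivity is a congruence of $Q$. By simplicity and (A3), the relation is full or is the graph of a homomorphism $E\to Q$.

List the abelian coordinates first. By induction, each coordinate is either \emph{free}, meaning unconstrained by the earlier ones, or a homomorphic image of the product of the earlier free coordinates. It suffices to show that if the image $Q$ is non-abelian, this homomorphism is a bijective function of a single coordinate.

Write it as $\varphi\colon E\times Q'\to Q$, where it depends on the factor $Q'$. The relation $\{(e,\varphi(e,y))\}$ is not a graph, so it is full. Hence each $\varphi(e,\cdot)$ is onto, and it is an isomorphism because $Q'$ is simple. Identify $Q'$ with $Q$ through one of these maps, $\varphi(e_0,\cdot)$. If $\varphi$ also depends on $e$, then $\{(y,\varphi(e,y))\}$ is full. Given $u,v\in Q$, choose $e$ with $\varphi(e,u)=v$. For every term $t$,
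\[
t(v,\bar x)=\varphi\bigl(t(e,e_0,\dots,e_0),\,t(u,\bar x)\bigr).
\]
Thus $t(u,\bar x)$ determines $t(v,\bar x)$, and $Q$ is abelian.
\end{proof}

\begin{lemma}\label{lem:quotient}
Let all lists $B_\sigma$ be absorption-free and let $\Sol_B(\Bal(Z))$ be subdirect. Then $\Sol_{B'}(Z)$ is nonempty for some lists $B'_\sigma\le B_\sigma$ that are proper whenever $|B_\sigma|>1$.
\end{lemma}

\begin{proof}
For each list with more than one element, choose a nontrivial simple quotient $Q_\sigma$. It is absorption-free. Let $R$ be the image of $\Sol_B(Z)$ under these quotient maps, omitting facts with singleton lists. It is subdirect, since $Z$ maps to $\Bal(Z)$. It suffices to find a tuple of $R$ whose entries depend only on the labels, for the corresponding congruence classes can serve as $B'$. By Lemma~\ref{lem:simple}, we can treat abelian and non-abelian coordinates separately. Let $\mu$ be as in Lemma~\ref{lem:balance}.

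The product of the abelian $Q_\sigma$ is abelian, so by (A4) one term acts as $x-y+z$ on all of them. Hence the abelian projection of $R$ is closed under integer combinations of total weight $1$. Take $h\in\Sol_B(\Bal(Z))$ and form $\sum_e\mu_e\,(h\circ e)$ in this projection. Its entry at $s$ depends only on $\mu(s)$, and thus only on the label of $s$.

Now suppose that $R$ imposes a bijection $\pi\colon Q_\sigma\to Q_\tau$ between non-abelian coordinates $s,s'$. For a fact $t$ of $\Bal(Z)$, let $\varphi_t$ be evaluation at $t$ followed by the quotient map. It is a surjection defined on $\Sol_B(\Bal(Z))$. For every homomorphism $e$ we have $\varphi_{e(s')}=\pi\circ\varphi_{e(s)}$. The formal sum $\omega_\sigma=\sum_e\mu_e\,\varphi_{e(s)}$ depends only on $\sigma$, and $\pi$ carries $\omega_\sigma$ to $\omega_\tau$.

Composing these bijections along closed sequences of labels gives a permutation group of $Q_\sigma$ that fixes $\omega_\sigma$. This group acts freely on surjections onto $Q_\sigma$, so its order divides the total weight of $\omega_\sigma$, which is $1$. We can therefore choose a value at one label in each connected component and transport it along the bijections without conflict.
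\end{proof}

The two steps combine into the sparse incomparability theorem.

\begin{theorem}\label{thm:sparse}
Let $A$ be a Taylor template and $k\ge m$. From an instance $X$ one can compute in logarithmic space a weakly $k$-acyclic $X$-structure that has a solution if and only if $X$ has one.
\end{theorem}

\begin{proof}
Let $Z_0$ be the disjoint union of one fact of each label, with its faces. This is a tree. Put $Z_{j+1}=\Unf(\Unf(\Bal(Z_j)))$ and output $Z_n$, where $n=\max_d|A_d|$. The acyclicity parameters are chosen backwards from $k$. This composes a constant number of logspace maps.

A solution of $X$ gives one of $Z_n$. Conversely, suppose that $Z_n$ has a solution, and take as lists the intersections of the tests. By Lemmas~\ref{lem:absorb} and~\ref{lem:quotient}, we can pass from $Z_{j+1}$ to $Z_j$ while shrinking every list that is not a singleton. So $Z_0$ has a solution with singleton lists, and this is a solution of $X$.
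\end{proof}

\subsection{Non-Taylor Templates}

Suppose now that the template $A$ of $(P,q)$ is not Taylor. We need gadgets that copy a Boolean value to a distant tuple. The value may be bound to some vertices of its tuple, so we first set these vertices aside.

Take a finite set $N$ of integers, called \emph{colours}. For $J\subseteq N$ with $|J|\le m$, let $A_J$ be a copy of $A_{|J|}$ whose positions are named by $J$ in increasing order. For $K\subseteq N$ with $|K|\le m$, define a template $L^K$ with one sort $L^K_J=A_{J\cup K}$ for each $J\subseteq N\setminus K$ with $|J\cup K|\le m$. Its faces are the restrictions to $J'\cup K$ for $J'\subseteq J$. Its tests are the conditions $a|J'\in U$, where $J'\subseteq J\cup K$ and $U$ is a test of $A$. Polymorphisms may now act differently on different sorts. In an instance each simplex has a sort $J$ and arity $|J|$, and its faces have the corresponding sorts. Lemma~\ref{lem:ramsey} applies unchanged.

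If $N$ is large, $L^\emptyset$ is not Taylor. Otherwise Ramsey's theorem gives $m$ colours on whose subsets a Siggers polymorphism depends only on the size of the sort, and this is a Siggers polymorphism of $A$. Choose $K$ maximal such that $L^K$ is not Taylor.

The template $L^K$ splits into parts according to the restriction $\kappa\in A_K$, and one of the parts is not Taylor. Otherwise, take cyclic polymorphisms of the parts with a common prime arity. On arguments not all from one part, rotate the tuple of parts to its unique lexicographically least rotation and return the first argument. This would give a cyclic polymorphism of $L^K$.

Fix a non-Taylor part $L$, with restriction $\kappa$. Some sort $L_I$ has a minimal non-Taylor subalgebra $S$, and $I\ne\emptyset$. By (A1), $S$ maps onto the algebra $\{0,1\}$ of projections. The fibres $S_0,S_1$ are Taylor, and every subalgebra meeting both equals $S$. The \emph{index} of a polymorphism of $L$ is the coordinate to which it projects on $\{0,1\}$. We use the following observation twice.

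\begin{itemize}
\item[$(*)$] If two polymorphisms with different indices agree on some subalgebras, then for each $t$ there are $t$-ary polymorphisms with indices $1,\dots,t$ that all agree on these subalgebras.
\end{itemize}
To see this, identify variables to obtain binary $f,f'$ with indices $1,2$, and use the compositions $f_1(x_1,f_2(x_2,\dots))$ with $f_j\in\{f,f'\}$.

\begin{lemma}\label{lem:fibre}
Let $b\in\{0,1\}$ and $R\le S_b\times S^n$. If the last $n$ coordinates of $R$ map onto $\{0,1\}^n$, then $\{a\}\times S^n\subseteq R$ for some $a$.
\end{lemma}

\begin{proof}
We use induction, the case $n=0$ being trivial. A polymorphism that is cyclic on $S_b$ agrees there with its cyclic shift, which has a different index. Apply the polymorphisms from $(*)$ to tuples of $R$ representing all of $\{0,1\}^n$. The results share their first entry $a$, so the slice $R_a\le S^n$ maps onto $\{0,1\}^n$. By induction, the subalgebra $\{c:\{c\}\times S^{n-1}\subseteq R_a\}$ meets both $S_0$ and $S_1$. Hence it is $S$.
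\end{proof}

The next lemma plays the role that invariance under cut-homotopies plays in Barsukov, Feller, Hadek and Perinti (2026).

\begin{lemma}\label{lem:index}
Let $i\in I$. Polymorphisms of $L$ that agree on all sorts omitting $i$ have the same index.
\end{lemma}

\begin{proof}
Call such polymorphisms equivalent, and suppose the statement fails. By maximality of $K$, the template $L^{K\cup\{i\}}$ has a cyclic polymorphism $g$, of some arity $p\ge2$. Given equivalent $f_1,\dots,f_p$, define an operation as $g(f_1,\dots,f_p)$ on the sorts containing $i$, and as their common value on the others. Since $g$ preserves the tests that prescribe a face, this is a polymorphism in the same class.

Let $R\le S^n$ be minimal among the subalgebras with its image in $\{0,1\}^n$. We show that $g$ preserves $R$. Choose $r_1,\dots,r_t\in R$ representing the image. By $(*)$, one class of $t$-ary polymorphisms contains all indices. The tuples $f(r_1,\dots,r_t)$, for $f$ in this class, form a subalgebra of $R$ with the same image. So they form all of $R$, and by the first paragraph they are closed under $g$.

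Take $n=p|S|$ and the image $\{0,1\}^n\setminus\{(1,\dots,1)\}$. By Lemma~\ref{lem:fibre}, for each position $j$ there is $a_j\in S_0$ such that $R$ contains every tuple with $a_j$ at position $j$. One value $a$ serves for $p$ positions. Given $x_2,\dots,x_p\in S$, put the $p$ cyclic shifts of $(a,x_2,\dots,x_p)$ on these positions and a fixed element of $S_1$ elsewhere. This gives $p$ tuples of $R$, and applying $g$ to them shows $g(a,x_2,\dots,x_p)\in S_0$.

Symmetrically, there is $a'$ with $g(a',x_2,\dots,x_p)\in S_1$ for all $x_2,\dots,x_p\in S$. As $g$ is cyclic, a tuple containing both $a$ and $a'$ gives a contradiction.
\end{proof}

\begin{theorem}\label{thm:hard}
If the template of $(P,q)$ is not Taylor, then $\QA(P,q)$ is coNP-hard under logspace many-one reductions.
\end{theorem}

\begin{proof}
We build a finite structure $\mathbb T$ without a Siggers polymorphism and reduce $\CSP(\mathbb T)$ to the complement of $\QA(P,q)$. The claim then follows from (A5).

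\medskip\noindent\emph{Gadgets.} Fix $a_0\in S_0$ and $a_1\in S_1$. Regard the $n$-th power of $L$ as an instance, in which a tuple carries all tests that its entries satisfy. Its solutions are the $n$-ary polymorphisms. In the third power, take as \emph{terminals} $(a_1,a_0,a_0)$, $(a_0,a_1,a_0)$ and $(a_0,a_0,a_1)$. Every solution puts one of them in $S_1$ and two in $S_0$.

For $i\in I$, glue two copies of the second power along all sorts omitting $i$, and take the two copies of $(a_0,a_1)$ as terminals. By Lemma~\ref{lem:index}, every solution puts them in the same fibre of $S$. They have different vertices, that is, unary faces, of colour $i$. Join such gadgets terminal to terminal, cycling through the colours of $I$. Each vertex then lies in at most $|I|+1$ consecutive gadgets, so we obtain an \emph{equality chain} whose ends are at distance more than $2m+2$. The \emph{intended} solutions of these gadgets are those given by projections. They give the terminals the values $a_0$ and $a_1$.

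\medskip\noindent\emph{A fixed instance.} Let $\Sigma$ be the following instance of 1-in-3-SAT. Its variables are the classes of $\{0,1\}^4$ under the equivalence generated by $(x,y,z,x)\sim(y,x,y,z)$. It has a constraint for each triple of words that is coordinatewise 1-in-3. A solution would be a Siggers polymorphism of the 1-in-3 relation, so there is none.

Take a simplex of sort $I$, the \emph{centre}, for each variable $x$ of $\Sigma$. For each constraint $c$ take the three-terminal gadget, and join its terminals to the appropriate centres by equality chains. The resulting instance $W$ is unsolvable. Let $Z$ be an unsolvable weakly $m$-acyclic $W$-structure (Lemma~\ref{lem:ramsey}). The \emph{port} $V_x$ is the set of vertices of $Z$ over the centre of $x$. Let $Z_c$ be induced by the vertices over the gadget, chains and centres of $c$, with each chain given its own copy of its port.

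\medskip\noindent\emph{The structure $\mathbb T$.} Take new constants $\bar k$, one for each colour in $K$. A solution in $L$ of a $W$-structure gives a typing, with a cell $\bar k\cup s$ for each fact $s$. The domain of $\mathbb T$ is the disjoint union of the sets $T_x$ of all types of $\bar k\cup V_x$, and each $T_x$ is a unary relation. For each $c$ there is a ternary relation $T_c$. A triple belongs to $T_c$ if the typing given by some solution of $Z_c$ extends to a realizable typing in which the three sets $\bar k\cup V_x$ are cells with these types.

By Lemma~\ref{lem:glue}(b,c), a typing whose maximal cells all contain $\bar k$ is realizable as soon as it is realizable on $\bar k\cup C$ for every connected set $C$ of at most $m$ other vertices. We refer to this as the \emph{local criterion}.

\medskip\noindent\emph{There is no Siggers polymorphism.} For $b\in\{0,1\}$, the part of $W$ within distance $m$ of the centre of $x$ has an intended solution with value $a_b$ at the centre. The part of $Z$ over it is weakly $m$-acyclic over this part of $W$, since induced substructures of trees are trees. The proof of Lemma~\ref{lem:db}, with $\bar k$ added to every cell, shows that the resulting typing is realizable. Let $t_{x,b}$ be the type of $\bar k\cup V_x$ in a fixed realization.

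Let $c=(x_1,x_2,x_3)$ and let $(b_1,b_2,b_3)$ be a 1-in-3 triple. Then $(t_{x_1,b_1},t_{x_2,b_2},t_{x_3,b_3})\in T_c$, by the local criterion applied to the intended solution. Indeed, a set $C$ that meets a port is covered by the realization just fixed. Any other set $C$ lies over the gadget and chains of $c$ with the centres removed, where the proof of Lemma~\ref{lem:db} applies again.

If $s$ were a Siggers polymorphism of $\mathbb T$, we could assign to the class $x$ of $(b_1,\dots,b_4)$ the type $s(t_{x,b_1},\dots,t_{x,b_4})$. This is well defined and satisfies every $T_c$. The witnessing solutions of the structures $Z_c$ agree on the ports, so together they solve $Z$, a contradiction.

\medskip\noindent\emph{The reduction.} Given an instance of $\CSP(\mathbb T)$, we may assume that its constraints confine each variable to exactly one set $T_x$. Take a copy of $V_x$ for each variable. For each $T_c$-constraint take a copy of $Z_c$, glued to the corresponding ports. Use the same $\bar k$ throughout. Place $E_\kappa$ at $\bar k$, and for each test of each fact $s$ place its database at the relevant subtuple of $\bar k\cup s$. This database is computable in logarithmic space.

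If it has a countermodel, take one as in Lemma~\ref{lem:definable}. Its types solve every copy of $Z_c$, so by Lemma~\ref{lem:glue}(a) the types of the sets $\bar k\cup V_x$ solve the given instance.

Conversely, take a solution, and unite the typings that witness its constraints. A connected set $C$ of at most $m$ vertices outside $\bar k$ meets at most one port. If it meets none, it lies in one copy of some $Z_c$. Otherwise it splits, according to the chains, into realizable parts that are glued along the cell formed by $\bar k$ and that port. So Lemma~\ref{lem:glue}(b) verifies the local criterion. By Lemma~\ref{lem:glue}(c), there is a realization containing all the test databases.
\end{proof}

\subsection{Equivalence with Finite Constraint Satisfaction}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $P$ be a finite guarded \DEO\ program and $q$ a BCQ, and let databases range over all predicates.
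\begin{enumerate}
\item There is a finite relational structure $\mathbb A$ such that $\QA(P,q)$ and $\CSP(\mathbb A)$ are equivalent under logspace Turing reductions.
\item There are a multi-linear \DOR\ program $P'$ and an atomic query $q'$ such that $\QA(P,q)$ and $\QA(P',q')$ are equivalent under logspace many-one reductions.
\end{enumerate}
Conversely, the CSP of every finite relational structure is logspace Turing equivalent to $\QA(P',q')$ for some multi-linear \DOR\ program $P'$ and atomic query $q'$.
\end{theorem}

\begin{proof}
If $P$ entails $q$, both statements are trivial. Otherwise let $A$ be the template of $(P,q)$. By Proposition~\ref{prop:upper}, the complement of $\QA(P,q)$ reduces to $\HOM(A)$. If $A$ is Taylor, Theorem~\ref{thm:sparse} and Lemma~\ref{lem:db} give the reverse reduction $X\mapsto\db(Z_n)$. If it is not, Theorem~\ref{thm:hard} gives one, since $\HOM(A)$ is in NP. So these two problems are logspace many-one equivalent.

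\medskip\noindent(1) Let $\mathbb A$ have domain $A_0\cup\dots\cup A_m$. Its relations are the sets $A_d$, the tests, and the graphs of the face maps. An instance of $\HOM(A)$ is an instance of $\CSP(\mathbb A)$.

In the other direction, every constrained variable has a forced arity, and we reject if there is a conflict. Give each variable all its formal faces. For each constraint $y=x|J$, identify the faces of $y$ with the corresponding faces of $x$. The quotient is a frame, and it is computable in logarithmic space (Reingold 2008). It splits into one instance for each nullary simplex, and we query each of these.

\medskip\noindent(2) Let $q'$ be $\mathtt{fail}$. For each relation $R$ of $\mathbb A$, each $t\in R$, each position $i$, all elements $a\ne b$, and all $z\ne z'$ in $A_0$, the program $P'$ has the rules
\[
\begin{array}{ll}
\bigvee_{t\in R}R_t(\bar X)\leftarrow R(\bar X) &
\qquad\mathtt{part}_{a|\emptyset}\leftarrow\mathtt{val}_a(X)\\[2pt]
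\mathtt{val}_{t_i}(X_i)\leftarrow R_t(\bar X) &
\qquad\mathtt{fail}\leftarrow\mathtt{part}_z,\ \mathtt{part}_{z'}\\[2pt]
\mathtt{fail}\leftarrow\mathtt{val}_a(X),\ \mathtt{val}_b(X)
\end{array}
\]
where an empty disjunction stands for $\mathtt{fail}$. This program is multi-linear. An instance of $\HOM(A)$, read as a database, has a countermodel exactly if it has a solution.

Conversely, a database without $\mathtt{fail}$ is an instance of $\CSP(\mathbb A)$ in which the $R_t$- and $\mathtt{val}$-atoms act as singleton tests. The right-hand rules require all values to have the same nullary face. So we convert the database as in (1), identify all nullary simplices, and treat $\mathtt{part}$-atoms as tests on the resulting simplex. Rejected inputs are sent to a fixed unsolvable instance, which exists because some database satisfies $q$.

\medskip
For the last statement, pass to the core with all singletons, using (A5), and take only the left-hand rules.
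\end{proof}

\begin{corollary}
For $P$ and $q$ as in Theorem~\ref{thm:main}, the problem $\QA(P,q)$ is in P or is coNP-complete.
\end{corollary}

\begin{proof}
If $A$ is Taylor, then $\HOM(A)$ is a CSP over a finite Taylor algebra, and so it is in P (Bulatov 2017; Zhuk 2020). Otherwise apply Theorem~\ref{thm:hard}. Proposition~\ref{prop:upper} gives the upper bounds.
\end{proof}

\subsection{Discussion}

\begin{table}[h]
\centering\small
\caption{Data complexity over databases that may use all predicates.}\label{tab:summary}
\medskip
\begin{tabular}{llll}
\hline
Programs & Queries & Worst case & Logspace Turing degrees\\
 & & (Alviano et al.\ 2012) & of the problems $\QA(P,q)$\\
\hline
Multi-linear \DOR & atomic & coNP-complete & those of finite CSPs\\
Guarded \DEO & conjunctive & coNP-complete & those of finite CSPs\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:summary} compares the two levels of analysis. The last column also applies to every class lying between its rows. Hence existential quantifiers, general guarded bodies and cyclic queries add no new logspace degree to the multi-linear fragment. Part~(2) of Theorem~\ref{thm:main} does not extend to weakly guarded programs unless $\mathrm{coNP}=\mathrm{EXP}$, since Alviano et al.\ show that this class has EXP-complete problems.

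Theorem~\ref{thm:main} says more than the corollary. Any upper or lower bound for $\CSP(\mathbb A)$ that is invariant under logspace Turing reductions holds for $\QA(P,q)$. This includes the algebraic hardness criteria of Larose and Tesson (2009) for NL, $\mathrm{Mod}_p\mathrm L$ and P. Gaps transfer in both directions as well. For example, some guarded query is in P without being in NC or P-hard under these reductions if and only if some finite CSP is.

We have not treated databases confined to a prescribed subset of the predicates, which is the setting of GMSNP in full. Theorem~\ref{thm:sparse} concerns templates alone and does not depend on this choice. However, Lemma~\ref{lem:definable}, and through it Theorem~\ref{thm:hard}, uses arbitrary atoms to force a type. Extending the equivalence to that setting, and replacing logspace reductions by first-order ones, are natural next steps.

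\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alviano, M., Faber, W., Leone, N. and Manna, M. 2012. Disjunctive Datalog with existential quantifiers: Semantics, decidability, and complexity issues. \emph{Theory Pract. Log. Program.} 12. arXiv:1210.2316.
\item B\'ar\'any, V., Gottlob, G. and Otto, M. 2014. Querying the guarded fragment. \emph{Log. Methods Comput. Sci.} 10(2).
\item Barsukov, A., Feller, R., Hadek, M. and Perinti, D. 2026. Cut-homotopies and the complexity of edge-coloring problems. arXiv:2607.09631.
\item Barsukov, A., Mottet, A. and Perinti, D. 2025. Edge-coloring problems with forbidden patterns and planted colors. arXiv:2507.19000.
\item Barsukov, A., Pinsker, M. and Rydval, J. 2025. Containment and FO-rewritability for guarded monotone strict NP. arXiv:2310.01254; extended version of an ICALP 2025 paper.
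\item Barto, L., Brady, Z., Bulatov, A., Kozik, M. and Zhuk, D. 2024. Unifying the three algebraic approaches to the CSP via minimal Taylor algebras. \emph{TheoretiCS} 3.
\item Barto, L. and Kozik, M. 2012. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. \emph{Log. Methods Comput. Sci.} 8(1).
\item Barto, L. and Kozik, M. 2014. Constraint satisfaction problems solvable by local consistency methods. \emph{J. ACM} 61(1).
\item Barto, L., Krokhin, A. and Willard, R. 2017. Polymorphisms, and how to use them. \emph{Dagstuhl Follow-Ups} 7.
\item Bienvenu, M., ten Cate, B., Lutz, C. and Wolter, F. 2014. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. \emph{ACM Trans. Database Syst.} 39(4).
\item Bodirsky, M. and Mottet, A. 2016. Reducts of finitely bounded homogeneous structures, and lifting tractability from finite-domain constraint satisfaction. In \emph{Proc. LICS}.
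\item Bourhis, P., Manna, M., Morak, M. and Pieris, A. 2016. Guarded-based disjunctive tuple-generating dependencies. \emph{ACM Trans. Database Syst.} 41(4).
\item Bulatov, A. 2017. A dichotomy theorem for nonuniform CSPs. In \emph{Proc. FOCS}.
\item Bulatov, A., Jeavons, P. and Krokhin, A. 2005. Classifying the complexity of constraints using finite algebras. \emph{SIAM J. Comput.} 34(3).
\item Feder, T. and Vardi, M. Y. 1998. The computational structure of monotone monadic SNP and constraint satisfaction. \emph{SIAM J. Comput.} 28(1).
\item Gottlob, G., Manna, M., Morak, M. and Pieris, A. 2012. On the complexity of ontological reasoning under disjunctive existential rules. In \emph{Proc. MFCS}.
\item Hobby, D. and McKenzie, R. 1988. \emph{The Structure of Finite Algebras}. American Mathematical Society.
\item Hubi\v cka, J., Kone\v cn\'y, M. and Ne\v set\v ril, J. 2022. All those EPPA classes (strengthenings of the Herwig--Lascar theorem). \emph{Trans. Amer. Math. Soc.} 375.
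\item Kearnes, K., Markovi\'c, P. and McKenzie, R. 2014. Optimal strong Mal'cev conditions for omitting type 1 in locally finite varieties. \emph{Algebra Universalis} 72.
\item Kun, G. 2013. Constraints, MMSNP and expander relational structures. \emph{Combinatorica} 33.
\item Larose, B. and Tesson, P. 2009. Universal algebra and hardness results for constraint satisfaction problems. \emph{Theor. Comput. Sci.} 410.
\item Ne\v set\v ril, J. and R\"odl, V. 1977. Partitions of finite relational and set systems. \emph{J. Combin. Theory Ser. A} 22.
\item Reingold, O. 2008. Undirected connectivity in log-space. \emph{J. ACM} 55(4).
\item Rosati, R. 2011. On the finite controllability of conjunctive query answering in databases under open-world assumption. \emph{J. Comput. Syst. Sci.} 77.
\item Zhuk, D. 2020. A proof of the CSP dichotomy conjecture. \emph{J. ACM} 67(5).
\end{list}

\end{document}
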